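# Cascading Bandits: Sharp Regret for Learning the Optimal Ordering, Independent of Inherent Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cascading bandits in which a learner orders $K$ Bernoulli arms in each of $T$ rounds, pulls them until the first success, and pays for every pull. The known horizon-free regret bounds grow with $1/p_{\rm all}$, where $p_{\rm all}$ is the probability of reaching the last arm of the optimal ordering. This probability can be exponentially small in $K$, or zero. We show that it can be removed from the bound altogether. Our algorithm, *O-Wait*, knows neither the horizon nor the gaps. On every instance with distinct success probabilities, its regret is at most $(\frac1{2e}+o(1))H\ln K$ as $K\to\infty$, where $H$ is the sum of the reciprocal gaps between consecutive arms. A lower bound shows that the constant $\frac1{2e}$ is optimal. More generally, when all gaps are at least $\Delta=o(1/K)$, the minimax regret is $(\frac12\alpha e^{-\alpha}+o(1))K\ln K/\Delta$, where $\alpha=\min\{1,\ln_+(T\Delta^2)/K\}$, and *O-Wait* attains it.

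## 1 Introduction

In a cascading bandit, a list of arms is examined from the top, and observation stops at the first success (Kveton et al., 2015). Anonymous (n.d.) studies the version in which every arm is listed and the loss is the number of pulls. It models a radio that senses channels until one is idle, or a user who scrolls until a carousel is relevant. For their *O-UCB* algorithm, that paper proves the regret bound

$$O\left(\min\left\{\frac{K^2\ln T}{\Delta},\ \frac{K^3}{\Delta\,p_{\rm all}}\ln\frac1{\Delta^2p_{\rm all}}\right\}\right),\qquad p_{\rm all}=\prod_{i=1}^{K-1}(1-p_i),\tag{1}$$

where $p_1>\dots>p_K$ are the success probabilities and $\Delta$ is the smallest gap.

The second term of (1) relies on *inherent exploration*: occasionally so many arms fail that the whole list is observed. When the success probabilities are of constant size, this event is exponentially rare. The bound (1) then keeps growing with $T$ until it is exponential in $K$.

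We show that the worst-case cost of learning the ordering is only of order $K\ln K/\Delta$, and we determine its leading constant. The idea is to choose *where* an uncertain arm is explored. A sample taken deep in the list is slow to arrive but cheap, because the best arms have already failed. Our algorithm moves an arm upward only when it has waited too long at its current position.

### 1.1 Key Contributions

1. We propose *O-Wait* and prove a horizon-free regret bound of $O(H\ln K)$ with an explicit, instance-dependent leading term (Theorem 1). The bound holds even when $p_{\rm all}=0$.
2. We sharpen the worst-case leading term for horizons below $e^K/\Delta^2$ (Theorem 2).
3. We prove a lower bound for all algorithms with the same leading constant (Theorem 3). The minimax regret saturates at $(1+o(1))K\ln K/(2e\Delta)$ (Corollary 2).

### 1.2 Related Work

The closest work is Anonymous (n.d.), whose model we adopt. Besides (1), it gives an $O(K^2/(\Delta^2p_{\rm all}))$ bound for a greedy algorithm. It contains no lower bound.

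In cost-aware cascading bandits, Zhou et al. (2018) show that misordering the profitable arms causes bounded regret. Tamakoshi & Ito (2026) improve the logarithmic term caused by unprofitable arms, using a decomposition that reorders the remaining suffix. Our Lemma 1 is a decomposition of that kind. Constant regret is also known for cascades with noisy outputs when all arms are listed (Prakash et al., 2025; Kaluguri & Karamchandani, 2026). Our question is how large the constant must be.

The problem is also a unit-cost case of series testing, for which Hu & Ghuge (2026) obtain the gap-free bound $\tilde O(K^{3/2}\sqrt T)$. Such bounds grow with the horizon and complement ours.

Degenne et al. (2018) study ordinary bandits with occasional free observations. There the optimal regret is logarithmic in the inverse frequency of those observations. Our lower bound borrows their device of changing measure at an intermediate time, before free observations become plentiful. In our problem even a factor $\ln(1/p_{\rm all})$ is typically of order $K$, and it can be infinite.

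Our index has the form of KL-UCB (Garivier & Cappé, 2011), and its likelihood weights resemble those of Honda & Takemura (2011). To our knowledge, the rule that drives the exploration level is new.

Section 2 fixes the model, Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bound. Section 5 outlines the analysis and Section 6 concludes. Complete proofs are in the appendix.

## 2 Problem Setup

An instance $\nu=[p_1,\dots,p_K]\in[0,1]^K$ consists of $K\ge2$ arms with distinct success probabilities. Each pull of arm $i$ succeeds independently with probability $p_i$. For the analysis we label the arms so that $p_1>\dots>p_K$, and write $q_i=1-p_i$ and $\Delta_{i,j}=p_i-p_j$.

In round $t$ the learner chooses an ordering $\boldsymbol\sigma(t)$. It pulls arms in that order until one succeeds or none remain, and sees only the outcomes of those pulls. The expected number of pulls under $\boldsymbol\sigma$ is

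$$\mu(\boldsymbol\sigma)=\sum_{m=0}^{K-1}\prod_{l=1}^m q_{\sigma_l}.\tag{2}$$

It is minimized by $\boldsymbol\sigma^*=[1,\dots,K]$. The regret of an algorithm $\pi$ is

$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\big(\mu(\boldsymbol\sigma(t))-\mu(\boldsymbol\sigma^*)\big).$$

Our bounds use the quantities

$$H=\sum_{j=1}^{K-1}\frac1{\Delta_{j,j+1}},\qquad \lambda(p)=\ln\frac1{1-p},\qquad h(p)=(1-p)\lambda(p),$$

with $h(1)=0$. Note that $h(p)\le\min\{p,1/e\}$ and $h(1-1/e)=1/e$. An instance is *$\Delta$-separated* if all its gaps are at least $\Delta$, in which case $H\le K/\Delta$.

We write $\mathrm{kl}$ for the Bernoulli relative entropy and $\ln_+x=\max\{0,\ln x\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Proposed Algorithm

### 3.1 *O-Wait* Algorithm

For each arm $j$, the algorithm keeps the number of pulls $n_j$, the empirical mean $\bar p_j$, and a *waiting credit* $W_j$. The credit replaces $\ln t$ in the KL-UCB index. It grows when the arm is not reached and is erased when the arm is pulled. Its growth is fastest when the arm could plausibly be as good as the index of the arm that blocked it.

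> **Algorithm 1** *O-Wait*
>
> **Input:** number of arms $K$. Set $\varepsilon=\min\{1/10,(\ln K)^{-1/6}\}$.
>
> **Initialization:** in rounds $1,\dots,K$, place each arm first once and record all outcomes. Then set every $W_j=0$.
>
> **for** $t=K+1,K+2,\dots$ **do**
>
> Step 1: Compute $U_j=\max\{u\in[\bar p_j,1]: n_j\,\mathrm{kl}(\bar p_j,u)\le W_j\}$ for every arm.
>
> Step 2: Play the arms in decreasing order of $U_j$, breaking ties by a fixed rule. If an arm succeeds, let $Z$ be its index from Step 1.
>
> Step 3: For each pulled arm, update $n_j$ and $\bar p_j$, and set $W_j=0$.
>
> Step 4: For each unpulled arm, add $\exp\big(-(1-\varepsilon)\,n_j\,\mathrm{kl}(\bar p_j,Z)\big)$ to $W_j$.
>
> **end for**

We denote the regret of *O-Wait* by $R_{\nu,w}(T)$.

### 3.2 Regret Guarantees

**Horizon-Free Regret Bound:**

**Theorem 1.** *For every instance and every $T$,*

$$R_{\nu,w}(T)\le\sum_{j=2}^K\sum_{i=1}^{j-1}\frac{h(p_j)}{2\Delta_{i,j}}+CH(\ln K)^{5/6}.$$

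**Corollary 1.** *For every instance and every $T$,*

$$R_{\nu,w}(T)\le\Big(\frac1{2e}+\frac C{(\ln K)^{1/6}}\Big)H\ln K .$$

**Structural Interpretation of the Regret Bound:** Each pair of arms contributes $h(p_j)/(2\Delta_{i,j})$ to the leading term. The factor $\lambda(p)$ in $h(p)$ is the rate at which observation probabilities decay along the list. The factor $1-p$ comes from the variance of an outcome. Arms with high success probability hide their successors, but they are also easy to estimate. The product of the two effects never exceeds $1/e$, which is why $p_{\rm all}$ disappears.

**Remark 1.** The instance-dependent bounds in Theorems 1 and 2 of Anonymous (n.d.) are at least $6H\ln T$ and $12H\ln K$, respectively. For the second, keep the terms $i=j-1$ and use Jensen's inequality with $H\ge(K-1)^2$. Thus, for $T\ge K$, Corollary 1 is never worse than either bound by more than an absolute constant.

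**Remark 2.** *O-UCB* itself cannot satisfy Corollary 1. On $\nu=[1,\frac12]$, arm 2 is observed only when placed first. If this happened finitely often, its UCB score would diverge while that of arm 1 tended to 1, a contradiction. The regret of *O-UCB* on this instance is therefore unbounded.

**Horizon-Dependent Regret Bound:**

**Theorem 2.** *Let $\alpha=\min\{1,\ln_+(T\Delta^2)/K\}$. On every $\Delta$-separated instance,*

$$R_{\nu,w}(T)\le\Big(\frac{\alpha e^{-\alpha}}2+\frac C{(\ln K)^{1/6}}\Big)\frac{K\ln K}\Delta .$$

## 4 Lower Bound

The next result shows that the coefficient $h(p)/2$ in Theorem 1 cannot be reduced at any $p\in(0,1)$.

**Theorem 3.** *Fix $p\in(0,1)$. Let $K\to\infty$ with $K\Delta\to0$ and $T\ge(1-p)^{-K}\Delta^{-2}$. For every algorithm $\pi$, even one that knows $p$, $\Delta$ and $T$, there is a $\Delta$-separated instance $\nu\in[p-2K\Delta,p]^K$ with*

$$R_{\nu,\pi}(T)\ge\Big(\frac{h(p)}2-o(1)\Big)\frac{K\ln K}\Delta .$$

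**Corollary 2.** *Let $K\to\infty$ with $K\Delta\to0$. Uniformly in $T$, with $\alpha$ as in Theorem 2,*

$$\inf_\pi\ \sup_{\nu\ \Delta\text{-separated}}R_{\nu,\pi}(T)=\Big(\frac{\alpha e^{-\alpha}}2+o(1)\Big)\frac{K\ln K}\Delta .$$

*In particular, for $T\ge e^K/\Delta^2$ the minimax regret is $(1+o(1))K\ln K/(2e\Delta)$.*

## 5 Proofs of Regret Bounds

### 5.1 *O-Wait* Regret Analysis

The analysis has three steps:

1. Charging the regret to pulls made at an overestimated index.
2. Showing that an arm is usually pulled before its index exceeds a certain allowance.
3. Summing the allowances.

**Charging regret to pulls:**

For a set $S$ of arms and $j\in S$, define

$$A(S,j)=\sum_{i\in S,\ i<j}\Delta_{i,j}\prod_{l\in S,\ l<i}q_l .$$

**Lemma 1.** *The gap $\mu(\boldsymbol\sigma)-\mu(\boldsymbol\sigma^*)$ equals the expected sum of $A(S,j)$ over the pulls of a round played with $\boldsymbol\sigma$. Here $j$ is the pulled arm and $S$ is the set of arms still unpulled just before that pull.*

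Let $g_j=\min_{l\ne j}|p_l-p_j|$ and $\delta_j=\varepsilon g_j/2$. For $y>0$, let $c_j(y)=y/(p_j+y)$. This function is nondecreasing, and $c_j(ay)\le a\,c_j(y)$ for $a\ge1$. Define the overestimation cost

$$B=\mathbb E\sum_j\ \sum_{\text{pulls of }j\text{ in rounds }K+1,\dots,T}c_j(U_j-p_j)\,\mathbf 1\{U_j-p_j\ge2\delta_j\}.$$

**Lemma 2.** $R_{\nu,w}(T)\le B/(1-\varepsilon)+CH\varepsilon^{-5}$.

**Controlling the index:**

Let $N_j(y,z)=|\{l:y\le p_l-p_j\le z\}|$, $k_j(z)=N_j(0,2z)$, and $\theta=\frac{1+3\varepsilon}{(1-3\varepsilon)(1-\varepsilon)^2}$. For $y>0$, set

$$\Phi_j(y)=\theta\sup_{y\le z<q_j}\big[1+N_j((1-\varepsilon)y,(1+\varepsilon)z)\big]\frac{2(p_j+z)(h(p_j)+z)}{z^2},$$

$$\Psi_j(y)=\frac{10}\varepsilon\sup_{y\le z<q_j}\frac{p_j+z}{z^2}\ln\frac{k_j(z)}\varepsilon ,$$

where an empty supremum is zero. Both functions are nonincreasing. Informally, after $\Phi_j(y)+\Psi_j(y)$ samples, arm $j$ is willing to wait at index $p_j+y$ until it is reached.

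Let $\bar p_{j,n}$ be the mean of the first $n$ outcomes of arm $j$, and let $n_T(j)$ be its number of pulls in $T$ rounds. Define the *allowance* $y_{j,n}$ and its total cost $M_j$ by

$$\eta_{j,n}=\inf\{y>0:\Phi_j(y)+\Psi_j(y)\le n\},\qquad y_{j,n}=\max\Big\{\delta_j,\ \frac{\bar p_{j,n}-p_j}\varepsilon,\ (1+\varepsilon)\eta_{j,n}\Big\},$$

$$M_j=\mathbb E\sum_{n=1}^{n_T(j)}c_j(y_{j,n})\mathbf 1\{y_{j,n}>\delta_j\}.$$

**Lemma 3.** $B\le(1+C\varepsilon)\sum_jM_j+CH$.

The difficulty is that exploring arms block one another, which pushes their indices higher still. We charge this effect to the blocking arm and show that it amounts to a small fraction of $B$ itself.

**Summing the allowances:**

Let $\varphi_j(y)=\sup_{z\ge y}N_j(y,z)/z^2$ and $G_j=\int_0^\infty\varphi_j(y)\,dy$.

**Lemma 4.** *There are $e_j\ge0$ with $\sum_je_j\le CH\varepsilon^{-3}$ such that*

$$M_j\le\min\Big\{(2h(p_j)+C\varepsilon)G_j,\ C\sqrt{K\,\mathbb E[n_T(j)]}\Big\}+e_j .$$

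**Lemma 5.** *There are $e_j'\ge0$ with $\sum_je'_j\le CH(\varepsilon\ln K+\varepsilon^{-3})$ such that*

$$G_j\le\frac14\sum_{i<j}\frac1{\Delta_{i,j}}+e_j' .$$

Theorem 1 follows by combining these lemmas. For Theorem 2, we apply the second bound of Lemma 4 to the arms that are too deep to be reached often within $T$ rounds.

### 5.2 Lower Bound Analysis (Theorem 3)

Take nearly evenly spaced arms close to $p$. Consider a time shortly before rounds begin to pass the best $j-d$ arms often. By then, the learner must have ruled out that arm $j$ belongs $2d$ places higher. This takes about $p\,h(p)/(2d\Delta^2)$ samples, each costing at least about $d\Delta/p$. Combining these requirements over $d$ gives about $h(p)\ln K/(2\Delta)$ per arm.

## 6 Concluding Remarks

The optimal ordering can be learned with regret $O(H\ln K)$, however little inherent exploration the instance provides. A single algorithm, given only $K$, attains the optimal worst-case leading constant.

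The sharpness is asymptotic in $K$. The relative error in our bounds decays slowly, and we have neither optimized the absolute constants nor evaluated the algorithm numerically. When $\ln_+(T\Delta^2)=o(K)$, Corollary 2 says only that the minimax regret is $o(K\ln K/\Delta)$, and we do not determine its order.

## References

Anonymous. Cascading bandits: Minimizing regret with respect to the optimal ordering. Manuscript under double-blind review, n.d.

Rémy Degenne, Evrard Garcelon, and Vianney Perchet. Bandits with side observations: Bounded vs. logarithmic regret. In *UAI*, 2018.

Aurélien Garivier and Olivier Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

Aurélien Garivier, Pierre Ménard, and Gilles Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

Junya Honda and Akimichi Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 85, 2011.

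Tao Hu and Rohan Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

Yashaswini Kaluguri and Nikhil Karamchandani. Cascading bandits with noisy observations: Algorithms and regret bounds. arXiv:2610.29381, 2026.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

Branislav Kveton, Csaba Szepesvári, Zheng Wen, and Azin Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

R. Sri Prakash, Nikhil Karamchandani, and Sharayu Moharir. Cascading bandits with feedback. Preprint, 2025.

Frank Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82, 1956.

Yuji Tamakoshi and Shinji Ito. Tight gap-dependent regret bounds and problem-independent bounds for cost-aware cascading bandits. icml.cc/virtual/2026/83645, 2026.

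Ruida Zhou, Chao Gan, Jing Yang, and Cong Shen. Cost-aware cascading bandits. In *IJCAI*, 2018.

## A Detailed Proofs

The outcomes of each arm are read from an infinite i.i.d. sequence, so $\bar p_{j,n}$ is defined for all $n$. *Period $(j,n)$* is the set of rounds in $\{K+1,\dots,T\}$ that begin with $n_j=n$. During a period, $\bar p_j$ is constant and $W_j$ is nondecreasing from zero. Arm $j$ can be pulled only in the last round of the period.

### A.1 Standard Facts

**Gaps.** We have $\sum_j1/g_j\le2H$. By Cauchy–Schwarz, $H\ge(K-1)^2\ge K^2/4$. The harmonic–arithmetic mean inequality gives $d/\Delta_{j-d,j}\le d^{-1}\sum_{l=j-d}^{j-1}1/\Delta_{l,l+1}$. Hence

$$F(d):=\sum_{j>d}\frac d{\Delta_{j-d,j}}\le H,\qquad\sum_j\sum_{i<j}\frac1{\Delta_{i,j}}=\sum_{d<K}\frac{F(d)}d\le H(1+\ln K).\tag{3}$$

**Relative entropy.** For $0\le a<u\le1$,

$$\mathrm{kl}(a,u)=\int_a^u\frac{s-a}{s(1-s)}\,ds\ge\frac{(u-a)^2}{2u}.\tag{4}$$

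By Chernoff's bound, $n\,\mathrm{kl}(\bar p_{j,n},p_j)\mathbf 1\{\bar p_{j,n}<p_j\}$ is stochastically dominated by a standard exponential variable.

**Summed deviations.** Let $S_n$ be a random walk whose steps have mean $-m<0$ and variance $v$. Then $\sum_{n\ge1}\mathbb E[(S_n)_+]/n=\mathbb E\sup_{n\ge0}S_n\le v/(2m)$. The identity is due to Spitzer (1956) and the inequality to Kingman (1962). Apply this to $S_n=\pm n(\bar p_{j,n}-p_j)-n\delta/2$, and use $x\mathbf 1\{x\ge\delta\}\le2(x-\delta/2)_+$. For every $\delta>0$ we obtain

$$\sum_{n\ge1}\mathbb E\big[|\bar p_{j,n}-p_j|\,\mathbf 1\{|\bar p_{j,n}-p_j|\ge\delta\}\big]\le\frac{4p_jq_j}\delta.\tag{5}$$

### A.2 Proof of Lemma 1

Let $V(S)$ be the expected number of pulls when $S$ is played in sorted order, with $V(\emptyset)=0$. Move $j$ to the front of this order by adjacent swaps. By (2), the swap with $i$ increases the cost by $\Delta_{i,j}\prod_{l\in S,l<i}q_l$. Therefore

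$$1+q_jV(S\setminus\{j\})-V(S)=A(S,j).$$

Apply this at each position of $\boldsymbol\sigma$, multiply by the probability of reaching that position, and sum. The left side telescopes to $\mu(\boldsymbol\sigma)-\mu(\boldsymbol\sigma^*)$. □

### A.3 Proof of Lemma 2

The first $K$ rounds cost at most $K^2\le4H$. At a later pull of $j$, call an arm $i\in S$ with $i<j$ *covered* if $U_j-p_j\ge(1-\varepsilon)\Delta_{i,j}$, and *uncovered* otherwise.

**Covered arms.** If $i$ is covered, then $U_j-p_j\ge2\delta_j$ and

$$\Delta_{i,j}=p_i\,c_j(\Delta_{i,j})\le p_i\,c_j(U_j-p_j)/(1-\varepsilon).$$

Since $\sum_{i\in S}p_i\prod_{l\in S,l<i}q_l\le1$, the covered terms of $A(S,j)$ contribute at most $B/(1-\varepsilon)$ in total.

**Uncovered arms.** If $i$ is uncovered, then $\bar p_i\le U_i\le U_j<p_i-\varepsilon\Delta_{i,j}$, so $0<p_i<1$. We bound its term by $\Delta_{i,j}$ and charge it to the current period $(i,n)$. Put $s=p_i-\bar p_{i,n}$ and $D=n\,\mathrm{kl}(\bar p_{i,n},p_i)\mathbf 1\{s>0\}$. A charge requires $s>\varepsilon\Delta_{i,j}\ge\varepsilon g_i$.

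In a round with a charge, either $i$ is pulled, which ends the period, or $U_i\le Z\le U_j<p_i$. In the second case $W_i<D$, and $W_i$ grows by at least $e^{-(1-\varepsilon)D}$. So the period has at most $m(D)=2+De^{(1-\varepsilon)D}$ rounds with a charge. There are two kinds of charge.

- If $p_j\ge p_i/2$, then $\Delta_{i,j}\le p_j\cdot2s/(\varepsilon p_i)$. In expectation we may instead charge $2s/(\varepsilon p_i)$ only when the pull succeeds. This happens at most once per round.
- If $p_j<p_i/2$, then $s>\varepsilon p_i/2$. Such charges total at most $Kp_i$ per round.

By (4), $s\le\sqrt{2p_iD/n}$. The period is therefore charged at most

$$m(D)\left[\frac2\varepsilon\sqrt{\frac{2D}{np_i}}\ \mathbf 1\Big\{n\le\frac{2p_iD}{\varepsilon^2g_i^2}\Big\}+Kp_i\,\mathbf 1\Big\{n\le\frac{8D}{\varepsilon^2p_i}\Big\}\right].$$

This is nondecreasing in $D$, so in expectation we may replace $D$ by a standard exponential variable $\xi$. Summing over $n$, with $\sum_{n\le x}n^{-1/2}\le2\sqrt x$, gives

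$$\frac8{\varepsilon^2}\Big(\frac1{g_i}+K\Big)\mathbb E[\xi\,m(\xi)]=\frac8{\varepsilon^2}\Big(\frac1{g_i}+K\Big)\Big(2+\frac2{\varepsilon^3}\Big).$$

The sum over $i$ is at most $CH\varepsilon^{-5}$. □

### A.4 Proof of Lemma 3

Fix a period $(j,n)$. Write $p=p_j$, $\bar p=\bar p_{j,n}$, $y=y_{j,n}$, $x=p+y$ and $a=\max\{p,\bar p\}$. These quantities are determined when the period starts. By construction, $n\ge\Phi_j(y)+\Psi_j(y)$ and $a-p\le\varepsilon y$. In Steps 1 and 2, assume $x<1$.

**Step 1: Two inequalities.** For $u=p+z\in[x,1)$, define

$$I(u)=n\,\mathrm{kl}(a,u),\qquad u^+=u+\varepsilon\min\{z,1-u\},\qquad N(u)=N_j((1-\varepsilon)y,(1+\varepsilon)z).$$

The map $u\mapsto u^+$ is increasing, and $u-a\ge(1-\varepsilon)z$. We claim that

$$\varepsilon I(u)\ge4\ln\frac{k_j(z)}\varepsilon,\qquad(1-3\varepsilon)I(u)\ge(1+N(u))\,\lambda(u^+).\tag{6}$$

The first inequality follows from (4), $n\ge\Psi_j(y)$ and $5(1-\varepsilon)^2\ge4$.

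For the second, let $J=\int_a^u\frac{s-a}{1-s}ds\le u\,\mathrm{kl}(a,u)$. We have

$$J\ge\frac{(u-a)^2}{2(1-a)},\qquad J\ge\frac{u-a}2\big(\lambda(u)-\lambda(a)\big).$$

The latter is Chebyshev's integral inequality for the increasing functions $s-a$ and $1/(1-s)$. Since $h'\le1$, these give

$$\lambda(u)(u-a)^2\le2J\,(h(a)+u-a)\le2u\,(h(p)+z)\,\mathrm{kl}(a,u).$$

Moreover,

$$\lambda(u^+)-\lambda(u)\le\frac{\varepsilon\min\{u,1-u\}}{(1-\varepsilon)(1-u)}\le3\varepsilon u\le3\varepsilon\lambda(u).$$

The last two displays and $n\ge\Phi_j(y)$ prove the second inequality in (6).

Put $f(u)=e^{-(1-\varepsilon)I(u)}$ and $w_j(u)=(1-u)\,k_j(u-p)^{-2}$. The function $w_j$ is nonincreasing and at most 1. Splitting $1-\varepsilon=(1-3\varepsilon)+\varepsilon+\varepsilon$ and using (6), we get

$$f(u)\,e^{N(u)\lambda(u^+)}\le\varepsilon^4e^{-\varepsilon I(x)}\,w_j(u)\,k_j(u-p)^{-2}.\tag{7}$$

**Step 2: Growth of the credit in one round.** Condition on the history before a round of the period in which $U_j\ge x$. Let $r_l$ be the probability that arm $l$ is pulled in this round.

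A success at index 1 adds nothing to $W_j$, because $\bar p<1$. Let $\mathcal L$ be the set of arms ahead of $j$ with index below 1. A success of $l\in\mathcal L$ adds at most $f(U_l)$. Call $l\in\mathcal L$ *accurate for $j$* if

$$U_l-\varepsilon(U_l-p)\le p_l\le U_l^+,$$

and let $\mathcal I\subseteq\mathcal L$ be the set of the remaining, *inaccurate*, arms.

Fix an accurate arm $l$. The accurate arms placed at or after $l$ have indices in $[x,U_l]$, so their means lie in $[p+(1-\varepsilon)y,\,U_l^+]$. There are at most $N(U_l)$ of them. Given that $l$ is reached, the probability that none of them would succeed is at least $e^{-N(U_l)\lambda(U_l^+)}$. On that event, either $j$ is pulled or an inaccurate arm after $l$ succeeds. Hence

$$r_l\le e^{N(U_l)\lambda(U_l^+)}\Big(r_j+\sum_{m\in\mathcal I,\ m\text{ after }l}r_mp_m\Big).$$

An accurate arm satisfies $0<p_l-p\le2(U_l-p)$, so $k_j(U_l-p)\ge j-l+1\ge2$. Thus the sum of $k_j(U_l-p)^{-2}$ over accurate arms is at most 1. Also, $w_j(U_l)\le w_j(U_m)$ when $m$ is after $l$. For $m\in\mathcal I$, (7) gives $f(U_m)\le\varepsilon^4w_j(U_m)$ directly. Combining these facts with (7), the expected increase of $W_j$ is at most

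$$\sum_{l\in\mathcal L}r_lp_lf(U_l)\le\varepsilon^4e^{-\varepsilon I(x)}r_j+2\varepsilon^4\sum_{m\in\mathcal I}r_mp_m\,w_j(U_m).\tag{8}$$

**Step 3: Cost of one period.** Let $Y=Y_{j,n}$ be the total added to $W_j$ in those rounds of the period in which $U_j\ge x$. Set $Y=0$ if $x\ge1$.

Suppose that $U_j>x$ in some round of the period, so that $x<1$. Each increment is at most 1, so $W_j\le n\,\mathrm{kl}(\bar p,x)+1+Y$. Using the integral in (4), the convexity of $I$, and $I(x)\ge1/\varepsilon$ from (6), we find

$$1+Y\ge n\,\mathrm{kl}(\bar p,U_j)-n\,\mathrm{kl}(\bar p,x)\ge I(U_j)-I(x)\ge\frac{U_j-x}{x-a}I(x)\ge\frac{U_j-x}{\varepsilon y}.$$

So $U_j-p\le(1+\varepsilon+\varepsilon Y)y$, and this also holds when $U_j\le x$. If $y=\delta_j$, then $U_j-p\ge2\delta_j$ forces $Y\ge1$. In every case, the pull that ends the period contributes at most $(1+\varepsilon)c_j(y)\mathbf 1\{y>\delta_j\}+2Yc_j(y)$ to $B$. Consequently,

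$$B\le(1+\varepsilon)\sum_jM_j+2\,\mathbb E\sum_{j,n}Y_{j,n}\,c_j(y_{j,n}).\tag{9}$$

**Step 4: Summing over periods.** Multiply (8) by $c_j(y)$, and sum over all arms and the rounds to which it applies. This bounds the expectation in (9) by $\varepsilon^4\Sigma_1+2\varepsilon^4\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ come from the two terms of (8).

For $\Sigma_1$, recall that $j$ is pulled at most once per period. Periods with $y>\delta_j$ contribute at most $M_j$. When $y=\delta_j$, (4) gives $I(x)\ge n\delta_jc_j(\delta_j)/4$. Therefore

$$\Sigma_1\le\sum_j\Big(M_j+\sum_{n\ge1}c_j(\delta_j)e^{-\varepsilon n\delta_jc_j(\delta_j)/4}\Big)\le\sum_jM_j+\frac{16H}{\varepsilon^2}.$$

For $\Sigma_2$, note that $r_mp_m$ is the probability that the round ends with a success of $m$. Thus $\Sigma_2$ is at most the expected total of the following charges. When $m$ succeeds at index $u<1$, charge

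$$\frac{(1-u)(u-p_j)}u\,k_j(u-p_j)^{-2}$$

for each $j$ with $p_j<u$ for which $m$ is inaccurate.

We have $k_j(u-p_j)\ge|\{l:p_j\le p_l\le u\}|$, and these counts are distinct positive integers for distinct $j$. The factors $k_j^{-2}$ therefore sum to at most 2. We bound the other factor in two cases.

*Case $u>p_m$.* Inaccuracy means $u-p_m>\varepsilon(u-p_j)$, so the factor is at most $c_m(u-p_m)/\varepsilon$. If $p_j<p_m$, then $u-p_j>g_m$. If $p_j>p_m$, then $u-p_m>g_m$. Either way $u-p_m\ge2\delta_m$. These charges total at most $2B/\varepsilon$ in expectation.

*Case $u<p_m$.* Inaccuracy means $s:=p_m-u>\varepsilon\min\{u-p_j,1-u\}$. The factor is at most $\min\{1,s/(\varepsilon u)\}\le2s/(\varepsilon p_m)$, as one sees by comparing $u$ with $p_m/2$. Since $u-p_j\ge g_m-s$ and $1-u\ge q_m$,

$$p_m-\bar p_m\ge s\ge\tfrac\varepsilon2\min\{g_m,q_m\}.$$

This case cannot occur if $q_m=0$. Otherwise, by (5), the expected sum of $s/p_m$ over such pulls of $m$ is at most $8/(\varepsilon g_m)$. These charges total at most $64H/\varepsilon^2$ in expectation.

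Substituting into (9) gives

$$B\le(1+\varepsilon+2\varepsilon^4)\sum_jM_j+8\varepsilon^3B+CH.$$

Since $B\le KT$ is finite, rearranging proves the lemma. □

### A.5 Proof of Lemma 4

Write $p=p_j$ and $\delta=\delta_j/2$, and let $\vee$ denote the maximum. The summand of $M_j$ is at most

$$\frac{\bar p_{j,n}-p}{\varepsilon p}\mathbf 1\{\bar p_{j,n}-p>\varepsilon\delta_j\}+(1+\varepsilon)\,c_j(\eta_{j,n})\mathbf 1\{\eta_{j,n}>\delta\},$$

where the first term is absent if $p=0$. By (5), the first term contributes at most $4/(\varepsilon^2\delta_j)$.

Let $dc$ be the probability measure on $[0,\infty)$ with distribution function $c_j$. It has density $p/(p+y)^2$ if $p>0$, and is a unit mass at zero if $p=0$. Since $\eta_{j,n}>y$ implies $n<\Phi_j(y)+\Psi_j(y)$,

$$\sum_{n\le n_T(j)}c_j(\eta_{j,n})\mathbf 1\{\eta_{j,n}>\delta\}\le\int\min\{n_T(j),\Phi_j(y\vee\delta)\}\,dc+\int\Psi_j(y\vee\delta)\,dc .\tag{10}$$

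**The second integral.** The function $\omega(z)=(p+z)/z^2$ is decreasing, and $\int\omega(y\vee b)\,dc\le2/b$ for all $b>0$. Also, $\ln k_j(z)\le\sum_{d<j}d^{-1}\mathbf 1\{z\ge\Delta_{j-d,j}/2\}$. The second integral is therefore at most

$$\frac{10}\varepsilon\Big(\frac{2\ln(1/\varepsilon)}\delta+\sum_{d<j}\frac4{d\,\Delta_{j-d,j}}\Big).$$

By (3), its sum over $j$ is at most $CH\varepsilon^{-3}$.

**The first integral.** Since $h(p)\le p$, the expression under the supremum in $\Phi_j$ is at most $2K/c_j(z)^2$. The first integral in (10) is thus at most

$$\int_0^1\min\{n_T(j),CK/v^2\}\,dv\le C\sqrt{Kn_T(j)}.$$

Jensen's inequality gives the second bound of the lemma.

For the first bound, split the supremum at $z=\varepsilon p$. If $z\ge\varepsilon p$, the expression is at most $8K/\varepsilon^2$, and this covers all $z$ when $p=0$. If $z<\varepsilon p$, then $(p+z)(h(p)+z)\le(1+\varepsilon)p\,(h(p)+\varepsilon)$. Hence

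$$\Phi_j(y\vee\delta)\le\frac{CK}{\varepsilon^2}+(2h(p)+C\varepsilon)\,p\,\Big[\frac1{(y\vee\delta)^2}+\varphi_j((1-\varepsilon)y)\Big].$$

Integrating with $p\,dc\le dy$ gives at most $(2h(p)+C\varepsilon)G_j+C/\delta+CK/\varepsilon^2$. Since $K^2\le4H$, all the remainder terms sum to at most $CH\varepsilon^{-3}$. □

### A.6 Proof of Lemma 5

Let $P$ be a power of two in $[1/\varepsilon,2/\varepsilon)$. Let $0=d_0<d_1<\cdots$ enumerate the integers $0,\dots,P$ together with the numbers $mb$, where $P<m\le2P$ and $b\in\{1,2,4,\dots\}$. Then $d_{k+1}=d_k+1$ if $d_k<P$, and $d_{k+1}\le(1+\varepsilon)d_k$ otherwise.

For fixed $j$, put $\ell(d)=\Delta_{j-d,j}$ if $d<j$, and $\ell(d)=\infty$ otherwise. For $d\ge1$, let $a_j(d)=d/\ell(d)$, so that $\sum_ja_j(d)=F(d)$. For $k\ge1$, define

$$v_{j,k}=\begin{cases}a_j(d_k),&d_k\le P,\\ \big(a_j(d_k)-a_j(d_{k-1})\big)_+,&d_k>P.\end{cases}$$

**Step 1: Reduction to the $v_{j,k}$.** Let $\rho(z)=|\{d\ge1:\ell(d)\le z\}|/z$. Take $0<y\le z$, with $\ell(d_r)\le y<\ell(d_{r+1})$ and $\ell(d_s)\le z<\ell(d_{s+1})$. Then $y\rho(y)\ge d_r$ and $z\rho(z)\le d_{s+1}-1\le(1+\varepsilon)d_s$.

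If $r=s$, this gives $\rho(z)\le(1+\varepsilon)\rho(y)$. If $r<s$, then

$$\rho(z)\le(1+\varepsilon)a_j(d_s),\qquad a_j(d_s)\le a_j(d_{r+1})+\sum_{k=r+2}^sv_{j,k},\qquad a_j(d_{r+1})\le(1+\varepsilon)\rho(y)+v_{j,r+1}.$$

In the last inequality, the first term suffices when $d_r\ge P$ and the second when $d_r<P$. So for all $r\le s$,

$$\rho(z)\le(1+\varepsilon)^2\rho(y)+2\sum_{k:\,y<\ell(d_k)\le z}v_{j,k}.$$

For all but finitely many $y$, we have $N_j(y,z)=z\rho(z)-y\rho(y)$. Since $(\beta z-y)/z^2\le\beta^2/(4y)$ for every $\beta$,

$$\varphi_j(y)\le\frac{(1+\varepsilon)^4\rho(y)}{4y}+2\sum_{k:\,y<\ell(d_k)<\infty}\frac{v_{j,k}}{\ell(d_k)} .$$

Integration yields

$$G_j\le\frac{(1+\varepsilon)^4}4\sum_{i<j}\frac1{\Delta_{i,j}}+2\sum_kv_{j,k}.$$

By (3), it remains to prove that $\sum_{j,k}v_{j,k}\le CH(\varepsilon\ln K+\varepsilon^{-3})$.

**Step 2: Telescoping over scales.** The terms with $d_k\le P$ sum to at most $PH$. Every other term has $d_k=mb$ and $d_{k-1}=(m-1)b$, with $P<m\le2P$, and vanishes unless $mb<j$.

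Fix $j$ and $b$. Let $s_r=\Delta_{j-rb,\,j-(r-1)b}$ if $rb<j$, and $s_r=\infty$ otherwise. Define

$$J_m=\sum_{r=1}^m\frac b{s_r}-\frac{m^2b}{s_1+\dots+s_m}.$$

By Cauchy–Schwarz, $J_m$ is nonnegative and nondecreasing in $m$.

Suppose $mb<j$. Let $\bar s$ be the mean of $s_1,\dots,s_m$ and let $\tau=1-s_m/\bar s$. Then $a_j(mb)=b/\bar s$. If $\tau\le0$, then $v_{j,k}=0$. If $\tau>0$, then

$$v_{j,k}=\frac{a_j(mb)\,\tau}{m-1+\tau},\qquad J_m=\sum_{r=1}^m\frac b{s_r}\Big(1-\frac{s_r}{\bar s}\Big)^2\ge a_j(mb)\,\tau^2 .$$

Using $\tau\le\varepsilon+\tau^2/\varepsilon$, we obtain in all cases

$$v_{j,k}\le\frac1P\Big(\varepsilon\,a_j(mb)+\frac{J_{2P}}\varepsilon\Big).$$

For each $r$, the sum of $b/s_r$ over $j$ is at most $F(b)$. Hence the sum of $J_{2P}$ over $j$ is at most $2P(F(b)-F(2Pb))$. Summing over $j$ and the $P$ values of $m$, scale $b$ contributes at most

$$\varepsilon H+\frac{2P}\varepsilon\big(F(b)-F(2Pb)\big).$$

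There are at most $1+\log_2K$ scales $b<K$. Because $2P$ is a power of two, the differences telescope to at most $H\log_2(2P)$. The total is at most $CH(\varepsilon\ln K+\varepsilon^{-3})$. □

### A.7 Proof of Theorem 1 and Corollary 1

Lemmas 2 and 3 give

$$R_{\nu,w}(T)\le(1+C\varepsilon)\sum_jM_j+CH\varepsilon^{-5}.\tag{11}$$

Our choice of $\varepsilon$ ensures $\varepsilon\ln K+\varepsilon^{-5}\le C(\ln K)^{5/6}$. By Lemmas 4 and 5 and by (3), every set $\mathcal J$ of arms satisfies

$$(1+C\varepsilon)\sum_{j\in\mathcal J}M_j\le\sum_{j\in\mathcal J}\sum_{i<j}\frac{h(p_j)}{2\Delta_{i,j}}+CH(\ln K)^{5/6}.\tag{12}$$

Taking all arms proves Theorem 1. Corollary 1 follows from $h\le1/e$ and (3). □

### A.8 Proof of Theorem 2

Let $\Lambda=\ln_+(T\Delta^2)+\ln K$. Let $s\in\{0,\dots,K\}$ be the largest integer with $\sum_{l\le s}\lambda(p_l)\le\Lambda$. Call arm $j$ *deep* if $j>s+1+\varepsilon K$.

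**Deep arms.** If deep arms exist, then $\prod_{l\le s+1}q_l\le e^{-\Lambda}\le1/(KT\Delta^2)$. A pull of a deep arm either follows the failure of all of the arms $1,\dots,s+1$, or has $A(S,j)\ge\varepsilon K\Delta$. By Lemma 1 and Corollary 1,

$$\sum_{j\text{ deep}}\mathbb E[n_T(j)]\le\frac1{\Delta^2}+\frac{R_{\nu,w}(T)}{\varepsilon K\Delta}\le\frac{C\ln K}{\varepsilon\Delta^2}.$$

The second bound of Lemma 4 and Cauchy–Schwarz now give

$$\sum_{j\text{ deep}}M_j\le\frac{CK}\Delta\Big(\sqrt{\frac{\ln K}\varepsilon}+\varepsilon^{-3}\Big)\le\frac{CK(\ln K)^{5/6}}\Delta .$$

**Other arms.** Let $\chi(x)=xe^{-x}$ on $[0,1]$, and $\chi(x)=1/e$ for $x>1$. This function is concave, nondecreasing and 1-Lipschitz, and $h(p)\le\chi(\lambda(p))$. Apply Jensen's inequality to $\lambda(p_1),\dots,\lambda(p_s)$ padded with $K-s$ zeros. This gives

$$\sum_{j\text{ not deep}}h(p_j)\le K\chi(\Lambda/K)+1+\varepsilon K\le K\alpha e^{-\alpha}+\ln K+1+\varepsilon K .$$

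For each $j$, separation gives $\sum_{i<j}1/\Delta_{i,j}\le(1+\ln K)/\Delta$. Apply (12) to the arms that are not deep, and substitute both estimates into (11). □

### A.9 Proof of Theorem 3

Write $q=1-p$, $\lambda=\lambda(p)$ and $L=\lceil\ln K\rceil$. We may assume that the regret of $\pi$ is at most $R_0=K\ln K/\Delta$ on every instance allowed in the theorem, since otherwise the claim holds. Let $\nu$ be the instance

$$p_i=p-\big(i+\lfloor(i-1)/L\rfloor\big)\Delta .$$

Here $\Delta_{i,i+1}=2\Delta$ when $L$ divides $i$, and $\Delta_{i,i+1}=\Delta$ otherwise. Put $Q_m=\prod_{l\le m}q_l$. We have $q_l\ge q$ and $q_l=q+o(1)$. All $o(1)$ terms below are uniform in the indices and in $\pi$.

**Step 1: Early pulls.** Call a pull *$m$-early* if at least $L$ of the arms $1,\dots,m$ are still unpulled in that round. An $m$-early pull is also $(m+1)$-early. Let $X_{j,m}$ be the expected number of $m$-early pulls of arm $j$ under $\nu$.

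For an $m$-early pull of an arm $j>m$,

$$A(S,j)\ge\frac{(j-m)\Delta}p\sum_{i\in S,\,i\le m}p_i\prod_{l\in S,\,l<i}q_l\ge\frac{(j-m)\Delta}p\,(1-q_K^L).$$

For the least such $m$, the number $j-m$ counts the values $m'<j$ for which the pull is $m'$-early. Lemma 1 therefore gives

$$R_{\nu,\pi}(T)\ge(1-o(1))\frac\Delta p\sum_j\sum_{m<j}X_{j,m}.\tag{13}$$

**Step 2: An alternative instance.** Fix $j$ and $m=j-d$, where $L^2\le d\le j/3$. Let $i$ be the largest multiple of $L$ not exceeding $j-2d$. Obtain $\nu'$ from $\nu$ by raising the success probability of arm $j$ to $u=p_i-\Delta$. This instance is $\Delta$-separated, and arm $j$ has rank $i+1$ in it. Moreover,

$$m-i=(1+o(1))d,\qquad u-p_j=(2+o(1))d\Delta,\qquad\mathrm{kl}(p_j,u)=(1+o(1))\frac{2d^2\Delta^2}{pq}.$$

Say that an ordering *promotes* $j$ if every arm ahead of $j$ lies in $\{1,\dots,i\}$. Lemma 1 gives two lower bounds on the gap of an ordering.

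- Under $\nu$, a promoting ordering has gap at least $Q_i\Delta$. Use the term of arm $i+1$ at the pull of $j$.
- Under $\nu'$, every other ordering has gap at least $Q_i\Delta$. Use the term of arm $j$ at the first pull outside $\{1,\dots,i\}$.

In both cases, the probability of reaching the pull times the product in that term equals $Q_i$.

**Step 3: Change of measure.** Set

$$t=\Big\lfloor\frac{q^L}{K^2\Delta^2Q_m}\Big\rfloor .$$

Then $t\le T$ because $Q_m\ge q^K$, and $t\to\infty$ because $m\ge2L^2$. Let $\mathcal E$ be the event that at least half of the first $t$ orderings promote $j$. Regret is nondecreasing in time. By Markov's inequality, both $\mathbb P_\nu(\mathcal E)$ and $\mathbb P_{\nu'}(\mathcal E^c)$ are at most

$$\beta:=\frac{2R_0}{tQ_i\Delta}\le\frac{4K^3\ln K}{q^L}\cdot\frac{Q_m}{Q_i}=e^{-(\lambda+o(1))d}.$$

The last step uses $\ln K\le L=o(d)$.

The two instances differ only in arm $j$. The chain rule and data processing for relative entropy (see Garivier et al., 2019) give

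$$\mathbb E_\nu[n_t(j)]\,\mathrm{kl}(p_j,u)\ge\mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big)\ge(1-2\beta)\ln\frac{1-\beta}\beta\ge(\lambda-o(1))d .$$

Hence $\mathbb E_\nu[n_t(j)]\ge(1-o(1))\,pq\lambda/(2d\Delta^2)$.

**Step 4: Almost all of these pulls are early.** A pull of $j$ fails to be $m$-early only if, among the arms $1,\dots,m$, the first $m-L+1$ in the ordering all fail. In any round this has probability at most $Q_m/q^L$. The expected number of such pulls in the first $t$ rounds is therefore at most $1/(K\Delta)^2=o(1/(d\Delta^2))$. Thus

$$X_{j,j-d}\ge(1-o(1))\frac{p\,h(p)}{2d\Delta^2}.$$

Substitute this into (13), and use $\sum_{j\le K}\sum_{L^2\le d\le j/3}1/d=(1-o(1))K\ln K$. □

### A.10 Proof of Corollary 2

Theorem 2 gives the upper bound. For the lower bound, by compactness it suffices to consider sequences along which $\alpha$ converges to some $\alpha_0\in[0,1]$. If $\alpha_0=0$, the claim follows because regret is nonnegative.

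Otherwise, fix $0<\alpha'<\alpha_0$ and take $p=1-e^{-\alpha'}$. Eventually $T\ge e^{\alpha'K}\Delta^{-2}$, so Theorem 3 applies with $h(p)=\alpha'e^{-\alpha'}$. Letting $\alpha'\uparrow\alpha_0$ completes the proof. □
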